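# The Worst-Case Cost of Pattern Search Depends on the Numerator of the Mesh Update Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of generalized pattern search (GPS) rests on the rationality of its mesh update parameter $\tau>1$. We study what this mechanism costs on smooth functions of $n\ge2$ variables with bounded Hessian and bounded initial level set. Write $\tau=p/q$ in lowest terms and $h=\log p/\log\tau$. The standard algorithm polls a fixed set of directions, multiplies the mesh size by $\tau$ after a success and divides it by $\tau$ after a failure.

If $\tau$ is not an integer, then with every deterministic search step this algorithm needs $\Omega(\varepsilon^{-nh}/\log(1/\varepsilon))$ evaluations in the worst case to bring the mesh size below $\varepsilon$. This is optimal up to the logarithm. If $\tau$ is an integer, the best deterministic search step needs $\Theta(\varepsilon^{-(n-1)})$ evaluations. If $\tau$ is irrational, there is no finite bound. For coordinate directions we also give lower bounds on the cost of bringing the gradient norm below $\varepsilon$, and for every rational $\tau$ an instance for which this cost is $\Theta(\varepsilon^{-nh})$. Finally, finding a single failed poll of size $\varepsilon$ with uniformly positive spanning steps takes $\Omega(\varepsilon^{-(n-1)})$ evaluations for any deterministic method, and $\Omega(\varepsilon^{-n/2})$ for any randomized method when $n\ge4$.

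**Keywords:** pattern search algorithms, worst-case complexity, simple decrease, mesh update parameter, local search

## 1. Introduction

Suppose that a smooth function $f:\mathbb R^n\to\mathbb R$ must be minimized using only its values. GPS algorithms (Torczon, 1997; Audet and Dennis, 2003) do so by comparing values on a mesh. An iteration consists of a SEARCH step, which the user designs freely, and a POLL step, which examines the neighbors of the current iterate. Any decrease is accepted, and the mesh size $\Delta_k$ is reduced only when the poll fails. All updates multiply $\Delta_k$ by a power of a rational number $\tau$. Rationality confines the iterates to a lattice for as long as $\Delta_k$ is bounded below, and this is the reason why
$$\liminf_{k\to\infty}\Delta_k=0. \tag{1}$$
Audet (2004) shows, with a discontinuous function and a suitably chosen SEARCH, that (1) can fail for irrational $\tau$.

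This theory is qualitative, and it treats all rational values of $\tau$ alike. Quantitative results are available for methods that require a sufficient decrease. Vicente (2013) shows that they reach $\|\nabla f(x_k)\|<\varepsilon$ in $O(n^2\varepsilon^{-2})$ evaluations; see also Dodangeh et al. (2016) and the survey of Dzahini et al. (2024). Vicente also discusses simple decrease, under an additional condition on $f$. To our knowledge, two questions remain open. How many evaluations does the lattice argument really allow? Can a well-designed SEARCH step remove this cost?

We answer both questions for smooth functions with bounded Hessian and bounded initial level set. Under the standard update rule and with a fixed poll set, the cost of refining the mesh depends on the arithmetic of $\tau=p/q$ through
$$h=\frac{\log p}{\log (p/q)}.$$
When $q\ge2$, the exponent of $1/\varepsilon$ is $nh$ for the best deterministic SEARCH as well as for the empty one. When $q=1$, the best deterministic SEARCH has exponent $n-1$. In the plane, for instance, the best exponent is $1$ for $\tau=2$, about $5.4$ for $\tau=1.5$, and about $15.2$ for $\tau=2.01$. We also show that for every GPS algorithm, and for mesh adaptive direct search (MADS) with uniformly positive spanning polls, the exponent grows at least linearly with $n$, whatever the SEARCH.

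Several ideas are borrowed. Hiding a long descending path is a standard device for lower bounds on local search (Aldous, 1983; Aaronson, 2006) and on finding stationary points (Vavasis, 1993). Expansions in powers of $p/q$ are studied by Akiyama et al. (2008). Keeping the iterates on one side of a quadratic valley while they slide along it goes back to the fourth example of Audet (2004). Section 5 uses known upper and lower bounds for local search on grids.

Section 2 describes the algorithms and states the main theorem. Sections 3, 4 and 5 prove it through four examples, and Section 6 discusses its scope.

**Notation.** $\|\cdot\|$ is the Euclidean or the spectral norm, $|\cdot|$ is the maximum norm of a vector or the cardinality of a set, and $t_+=\max(t,0)$. A matrix is identified with its set of columns. Smooth means $C^\infty$. We write $\rho=1/\tau$.

## 2. Generalized pattern search

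### 2.1. Algorithms and their costs

A GPS algorithm is given $x_0\in\mathbb R^n$, $\Delta_0>0$, a number $\tau>1$, integers $w^-\le-1$ and $w^+\ge0$, and directions $D=GZ$. Here $G$ is non-singular and $Z$ is an integer matrix whose columns form a positive spanning set. We allow $\tau$ to be irrational. The mesh is $M_k=\{x_k+\Delta_kDz: z\in\mathbb N^{|D|}\}$. The following three rules are all that our lower bounds use.

- Iteration $k$ evaluates $f$ at finitely many points, all on $M_k$.
- A *successful* iteration selects an evaluated point $x_{k+1}\in M_k$ with $f(x_{k+1})<f(x_k)$. It sets $\Delta_{k+1}=\tau^{w_k}\Delta_k$ for an integer $0\le w_k\le w^+$.
- An iteration may be *unsuccessful* only if $f(x_k+\Delta_kd)\ge f(x_k)$ for all $d$ in a positive spanning set $D_k\subseteq D$. It sets $x_{k+1}=x_k$ and $\Delta_{k+1}=\tau^{w_k}\Delta_k$ for an integer $w^-\le w_k\le-1$.

We call the algorithm **standard** if $D_k=D$ for all $k$, $w_k=1$ after every success and $w_k=-1$ after every failure. This is the update rule of Audet and Hare (2017), and $D_k=D$ is automatic when $D$ is a positive basis.

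All remaining choices are free. They may be random, and may depend on the whole history and on the constants $L$, $R$ and $\varepsilon$ below. Repeated evaluations of a point are not counted. The lower bounds hold even if an evaluation returns all derivatives of $f$.

Fix $L,R>0$. Let $\mathcal F$ be the class of smooth functions such that $\|\nabla^2f\|\le L$ everywhere and $f(x)\le f(x_0)$ implies $\|x-x_0\|\le R$. The **mesh cost** of an algorithm is the least $K$ such that, for every $f\in\mathcal F$, it reaches $\Delta_k<\varepsilon$ within $K$ evaluations with probability at least $2/3$. The **gradient cost** is defined in the same way for the event $\|\nabla f(x_k)\|<\varepsilon$. Asymptotic notation refers to $\varepsilon\to0$. Constants may depend on $n,D,\tau,w^\pm,\Delta_0,L,R$, but those in lower bounds do not depend on the free choices.

The set $\{Dz:z\in\mathbb N^{|D|}\}$ is a lattice of rank $n$, because $Z$ is integer and spans positively. An affine change of variables alters $L$, $R$ and gradient norms only by constant factors. We may therefore assume that
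$$x_0=0,\qquad M_k=x_k+\Delta_k\mathbb Z^n,\qquad \Delta_0=\tau^a\quad\text{for an integer }a\ge1,$$
where $D$ is an integer matrix and every integer vector is a sum of columns of $D$. The coordinate directions $[G,-G]$ become $[I,-I]$. Increasing $a$ magnifies all lengths, so we may also assume that $R$ exceeds any constant depending only on $D$ and $\tau$. Iteration $k$ is at **level** $\ell$ if $\Delta_k=\rho^\ell$.

Finally, fix $\beta>0$ and a smooth $B\ge0$ with $\|\nabla^2B\|\le L/3$, such that $B(x)=0$ for $\|x\|\le R/2$ and $B(x)=\beta$ for $\|x\|\ge R$. Then, for smooth $g$,
$$\|\nabla^2g\|\le 2L/3\quad\text{and}\quad g(0)-\inf g<\beta\quad\Longrightarrow\quad B+g\in\mathcal F. \tag{2}$$

### 2.2. Summary of the results

Whenever $\tau$ is rational, we write $\tau=p/q$ in lowest terms. The upper bound below is the argument of Torczon (1997), with the lattice points counted.

**Proposition 2.1.** *If $\tau$ is rational and $f\in\mathcal F$, any GPS algorithm reaches $\Delta_k<\varepsilon$ within $O(\varepsilon^{-nh})$ iterations. At that point $\|\nabla f(x_k)\|=O(\varepsilon)$.*

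**Proof:** Let $J=\lfloor\log_\tau(1/\varepsilon)\rfloor$. A success requires $\Delta_k\le2R$, so all levels are at least $-b$ for a constant $b\in\mathbb N$. Until level $J$ is exceeded, all trial points lie in $q^{-b}p^{-J}\mathbb Z^n$. This lattice has $O(p^{nJ})=O(\varepsilon^{-nh})$ points in the ball of radius $R$, which bounds the number $s$ of successes. There are at most $w^+s+J+a+1$ failures.

The last iteration is a failure with $\Delta_k=O(\varepsilon)$. Some $d\in D_k$ satisfies $-d^T\nabla f(x_k)\ge\kappa\|\nabla f(x_k)\|$, for a constant $\kappa>0$. Hence $0\le-\kappa\Delta_k\|\nabla f(x_k)\|+L\Delta_k^2\|d\|^2/2$, as in Kolda et al. (2003). □

Thus both costs are $O(\varepsilon^{-nh})$ whenever the number of SEARCH points per iteration is bounded. Our main result is the following.

**Theorem 2.2.** *Let $n\ge2$, and consider standard algorithms on $\mathcal F$.*

*(a) If $\tau$ is rational but not an integer, every deterministic algorithm has mesh cost $\Omega(\varepsilon^{-nh}/\log(1/\varepsilon))$, and every randomized one has mesh cost $\Omega(\varepsilon^{-nh/2})$. For coordinate directions, the same bounds with $n-1$ in place of $n$ hold for the gradient cost.*

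*(b) If $\tau$ is irrational, every algorithm has infinite mesh cost for small $\varepsilon$. For coordinate directions, its gradient cost is infinite too.*

*(c) For every rational $\tau$ there is a deterministic algorithm, with coordinate directions and at most one SEARCH point per iteration, whose two costs are $\Theta(\varepsilon^{-nh})$.*

*(d) If $\tau$ is an integer, the least possible value of either cost is $\Theta(\varepsilon^{-(n-1)})$ among deterministic algorithms. It is $\Theta(\varepsilon^{-n/2})$ among randomized algorithms when $n\ge4$.*

Examples A, B and C prove parts (a), (b) and (c). Example D gives the lower bounds in (d), and applies well beyond standard algorithms.

## 3. Non-integer mesh update parameters

### 3.1. Example A: Rational $\tau$

Assume $q\ge2$. The construction is valid for every $n\ge1$. Let $J$ be a large integer, and put $\Gamma_\ell=p^{-\ell}\mathbb Z^n$ for $0\le\ell\le J$ and $\Gamma=\Gamma_J$. Since $p$ and $q$ are coprime, every $w\in\mathbb Z^n$ satisfies
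$$\rho^\ell w\in\Gamma_\ell,\qquad\text{and}\qquad \rho^\ell w\in\Gamma_{\ell-1}\iff w\in p\mathbb Z^n\qquad(1\le\ell\le J), \tag{3}$$
$$\rho^\ell w\in q^\ell\Gamma,\qquad\text{and}\qquad \rho^\ell w\in q^{\ell+1}\Gamma\iff w\in q\mathbb Z^n\qquad(0\le\ell\le J), \tag{4}$$
$$\rho^\ell w\in\Gamma\ \Longrightarrow\ \rho^\ell w\in\mathbb Z^n\qquad(\ell\le0). \tag{5}$$

By (3), a suitable fine step is invisible from all coarser meshes. By (4), a suitable coarse step is invisible from all finer meshes, which never happens when $\tau$ is an integer. We use these two facts to lead the algorithm repeatedly from level $0$ to level $J$ and back.

A *path* is a sequence of distinct points whose consecutive differences lie in $D$. We fix the following data, which depend only on $D$ and $\tau$.

- Directions $d,d'\in D$ with $d\notin p\mathbb Z^n$ and $d'\notin q\mathbb Z^n$. They exist because $D$ generates $\mathbb Z^n$.
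- A set $T\ni0$ of representatives of $\mathbb Z^n/p\mathbb Z^n$, with a path inside $T$ from $0$ to each $t\in T$. It can be grown from $\{0\}$ one class at a time, because no proper non-empty set of classes is closed under the addition of $D$.
- A constant $C_0$ such that each $v\in\mathbb Z^n$ is reached from $0$ by a path whose points $w$ satisfy $|w|\le|v|+C_0$. To get one, go to $v$ by monotone unit steps, write each unit step as a fixed sum of columns of $D$, and erase loops.
- The constant $C_1=1+(\max_{t\in T}|t|+\max_{w\in D}|w|)/(1-\rho)$, and an integer $m\ge1$ with $C_1\tau^m+1+C_0<p^m/2$. It exists because $p>\tau$.

Let $y\in\Gamma$ with $|y|\le C_1$. The **cycle** from $y$ with *digits* $t_{m+1},\dots,t_{J-1}\in T$ consists of a descent followed by an ascent.

The *descent* has legs numbered $m,\dots,J-1$. Leg $m$ goes from $y$ to $z_m=y+\rho^mv$, where $v$ is an integer vector nearest to $-\tau^my$. For $m<\ell<J$, leg $\ell$ goes from $z_{\ell-1}$ to $z_\ell=z_{\ell-1}+\rho^\ell t_\ell$. Leg $\ell$ is the path chosen above for $v$ or $t_\ell$, multiplied by $\rho^\ell$ and translated. With $z=z_{J-1}$, the *ascent* consists of the points
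$$a_J=z+\rho^Jd,\qquad a_i=a_{i+1}+\rho^id'\quad(i=J-1,\dots,0).$$

The cycle ends at $y'=a_0$. Since $|z_m|\le1$, we have $|y'|\le C_1$, so another cycle can start at $y'$. All cycles lie in a ball that depends only on $D$ and $\tau$, and we take $R$ so that they lie in $\|x\|\le R/3$. A cycle has at most $C_2J$ points, for a constant $C_2$. When we say that a cycle or a descent *meets* a set, its starting point is disregarded. Define
$$U=(y+\Gamma_{J-1})\ \cup\ (z+q\Gamma)\ \cup\ (y'+\mathbb Z^n).$$

**Lemma 3.1.**

*(i) Leg $\ell$ lies in $y+\Gamma_\ell$, and its points are pairwise incongruent modulo $\mathbb Z^n$. No point of the cycle after $z_\ell$ lies in $y+\Gamma_\ell$.*

*(ii) If $0\le j<i\le J$, then $a_j\notin a_i+\rho^i\mathbb Z^n$.*

*(iii) The points of the cycle are distinct and lie in $U$. No descent from $y'$ meets $U$.*

**Proof:** (i) The inclusion follows from (3). Two distinct points of leg $m$ differ by $\rho^mw$ with $0<|w|<p^m$, and this is not an integer vector. For $\ell>m$, the points of leg $\ell$ are incongruent modulo $\Gamma_{\ell-1}$ by (3). In particular, only the first one lies in $y+\Gamma_{\ell-1}$. The ascent lies in $y+\rho^Jd+\Gamma_{J-1}$, which is disjoint from $y+\Gamma_{J-1}$ by (3).

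(ii) By (4), $a_j-a_i\in\rho^jd'+q^{j+1}\Gamma$. This set is disjoint from $q^{j+1}\Gamma$, which contains $\rho^i\mathbb Z^n$.

(iii) Distinctness follows from (i) and (ii). The descent lies in the first part of $U$, the points $a_J,\dots,a_1$ lie in the second, and $a_0$ lies in the third. Now take a descent from $y'$. It lies in $y'+\Gamma_{J-1}$, which is disjoint from $y+\Gamma_{J-1}$. Since $m\ge1$, it also lies in $y'+q\Gamma=z+d'+q\Gamma$, which is disjoint from $z+q\Gamma$ by (4). It does not meet $y'+\mathbb Z^n$, by (i) applied to it. □

A **route** $P=(P_0,P_1,\dots)$ is a finite concatenation of cycles, starting from $P_0=0$, whose points are all distinct. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $[-\frac13,\frac13]^n$ and supported in $(-\frac12,\frac12)^n$. Define
$$g_P(x)=-\eta\sum_i(i+1)\,\chi\big(q^ap^J(x-P_i)\big),\qquad f_P=B+g_P.$$

The length of a route is bounded in terms of $J$. We can therefore fix $\eta>0$, independently of $P$, such that $\|\nabla^2g_P\|\le L/3$ and $\sup|g_P|$ is as small as we please. Then $f_P\in\mathcal F$ by (2). Near $P_i$, the function $f_P$ equals $-\eta(i+1)$. Near every other point of $q^{-a}\Gamma$, it equals $B\ge0$. Consequently, extending a route by points that have not been evaluated does not change a run whose trial points lie in $q^{-a}\Gamma$.

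**Lemma 3.2.** *Suppose that a standard algorithm applied to $f_P$ is at the start $y$ of the last cycle of $P$, at a level in $[-a,0]$. Then it reaches $y'$ at level $-1$, using only levels in $[-a,J]$. Meanwhile it evaluates all $J+1$ points of the ascent, and every point of $\Gamma$ that it evaluates lies in $U$.*

**Proof:** At levels in $[-a,J]$, all trial points lie in $q^{-a}\Gamma$. The only points of this lattice that improve the incumbent are the later points of the cycle.

We show by induction on $\ell=m,\dots,J-1$ that the algorithm first reaches level $\ell+1$ at the point $z_\ell$. Suppose that the incumbent is on leg $\ell$ and that the level is at most $\ell$. By (3) and (5), the mesh intersects $\Gamma$ inside $y+\Gamma_\ell\subseteq U$. By Lemma 3.1(i), a success can only move forward along leg $\ell$. It cannot occur at a level $\le0$, so the level stays at least $-a$. There are finitely many such successes, so the algorithm eventually fails at level $\ell$. At that level the poll set contains the next point of the leg, unless the incumbent is $z_\ell$. The failure therefore occurs at $z_\ell$.

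The algorithm is now at $a_{J+1}:=z$, at level $J$. Suppose that it is at $a_{i+1}$ at level $i$. The poll set contains $a_i$, so the iteration is successful. The mesh is $a_i+\rho^i\mathbb Z^n$, which contains no later point by Lemma 3.1(ii). Hence the algorithm moves to $a_i$ at level $i-1$. This mesh lies in $z+q\Gamma$ when $i\ge1$, and equals $y'+\mathbb Z^n$ when $i=0$. □

**Lemma 3.3.** *Fix $y$ and a finite set $E\subset\Gamma$. Draw the digits of two consecutive cycles from $y$ independently and uniformly. The probability that the first ascent or the second descent meets $E$ is at most $C_3J|E|p^{-nJ}$, for a constant $C_3$.*

**Proof:** Different digits of the first cycle give points $z$ that are incongruent modulo $\Gamma_m$, as one sees by applying (3) at the largest index where they differ. So $z$ is uniformly distributed over $p^{n(J-1-m)}$ classes.

Fix the digits of the second cycle. Its leg $m$ lies in the single class $y'+\Gamma_m$, and $y'-z$ is a fixed vector. Hence every point in question is congruent modulo $\Gamma_m$ to $z+w$, where $w$ runs through a list of $O(J)$ vectors that does not depend on $z$. Each $z+w$ lies in $E+\Gamma_m$ with probability at most $|E|p^{-n(J-1-m)}$. □

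**Proof of Theorem 2.2(a):** Take $J=\lfloor\log_\tau(1/\varepsilon)\rfloor$. Then $\rho^J\ge\varepsilon$, and $p^{nJ}$ is of order $\varepsilon^{-nh}$.

*Deterministic algorithms.* We build the route one cycle at a time. When cycle $c$ is about to start at $y_c$, let $E_c$ be the set of points of $\Gamma$ that have been evaluated or placed on the route. We maintain the following property:

> A descent from $y_c$ with uniformly random digits meets $E_c$ with probability at most $1/2$.

It holds for $c=1$, since $E_1=\{0\}$. Suppose that it holds for $c$, and that $C_3J|E_c|p^{-nJ}<1/4$. Let $\pi(t)$ be the conditional probability of the event in Lemma 3.3, for $E=E_c$, given the digits $t$ of the first cycle. By Markov's inequality, $\pi(t)\le1/2$ for more than half of all $t$. So there is a $t$ such that $\pi(t)\le1/2$ and the descent does not meet $E_c$. The ascent does not meet $E_c$ either, for otherwise $\pi(t)=1$.

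Append this cycle. The past run is unchanged, and the algorithm completes the cycle by Lemma 3.2. We have $E_{c+1}\subseteq E_c\cup U$. By Lemma 3.1(iii), a descent from $y_{c+1}$ meets $E_{c+1}$ only if it meets $E_c$, which has probability $\pi(t)\le1/2$. The property is restored.

The construction continues until $|E_c|\ge p^{nJ}/(4C_3J)$. Each cycle places at most $C_2J$ points on the route and forces at least $J+1$ new evaluations. So $|E_c|$ is at most $1+C_2$ times the number of evaluations. The level has never exceeded $J$, which proves the bound.

*Randomized algorithms.* Fix the random choices of the algorithm, and halt it when it asks for more than $K\ge J$ evaluations. Draw the digits of $c^*=\lceil K/J\rceil$ consecutive cycles independently and uniformly. Let $P$ be the longest initial sequence of these cycles that is a route. Its distribution does not depend on the algorithm.

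Append the cycles one at a time, defining $E_c$ as above, until a *collision* occurs, meaning that cycle $c$ meets $E_c$. We have $|E_c|\le K+1+C_2Jc^*=O(K)$. By Lemma 3.1(iii), a first collision at $c$ means that the ascent of cycle $c$ meets $E_c$, or that $c>1$ and its descent meets $E_{c-1}$. The set $E_c$ depends only on the digits of earlier cycles. Lemma 3.3 therefore bounds the probability of a collision by
$$c^*\cdot C_3J\cdot O(K)\,p^{-nJ}=O(K^2p^{-nJ}).$$
This is less than $1/2$ when $K$ is a small multiple of $p^{nJ/2}$.

Without a collision, the run just described is the run on $f_P$. Completing all the cycles takes more than $K$ evaluations, so the run is halted before it exceeds level $J$. Averaging over the random choices gives a route on which the algorithm succeeds with probability less than $1/2$.

*Gradient cost.* Let $D=[I,-I]$, write $x=(x',x_n)$, and construct routes in $\mathbb R^{n-1}$. With $\theta=\rho^J/3$, use
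$$f(x)=B(x)+g_P(x')+\tfrac L6(x_n-\theta)^2, \tag{6}$$
where $\eta$ is so small that $\sup|g_P|<L\theta^2/2$. This function belongs to $\mathcal F$ for large $J$, by (2).

At levels up to $J$, a trial point that leaves the hyperplane $x_n=0$ has $|x_n-\theta|\ge2\theta$, and so does not improve the incumbent. An evaluation reveals nothing about $P$ beyond $g_P$ near $x'$. The projected run thus obeys the rules of a standard algorithm in $\mathbb R^{n-1}$, and both arguments above apply to it. Every iterate satisfies $\|\nabla f(x_k)\|\ge L\theta/3=L\rho^J/9$. It remains to take the largest $J$ for which this is at least $\varepsilon$. □

### 3.2. Example B: Irrational $\tau$

A standard algorithm reaches level $2$ for the first time only after failing at levels $0$ and $1$ at the same point. When $\tau$ is irrational, such a point can be kept out of reach.

Fix $d\in D\setminus\{0\}$. Since $\rho d\notin\mathbb Q^n$, for any $A>0$ there is a $\mathbb Q$-linear map $\psi:\mathbb R^n\to\mathbb R$ that vanishes on $\mathbb Q^n$ and satisfies $\psi(\rho d)=-A$. On the ball $\Omega=\{\|x\|\le R/3\}$, define
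$$\varphi(x)=\|x\|^2+\psi(x).$$

**Proof of Theorem 2.2(b):** Suppose that $x\in\Omega$ and that no point of $(x+D)\cap\Omega$ has a smaller value of $\varphi$. Then $\|x+w\|\ge\|x\|$ for all $w\in D$. Since $D$ spans positively, $\|x\|\le C$ for a constant $C$ depending only on $D$. Take $R/3>C+\|d\|$ and $A>(C+\|d\|)^2$. Then $x+\rho d\in\Omega$ and $\varphi(x+\rho d)<\varphi(x)$. So no point of $\Omega$ allows a failure for $\varphi$ at both levels.

Given $K$, consider the levels $-a-K\le\ell\le1$. Let $X$ be the finite set of sums of at most $K$ vectors, each of norm at most $R$ and lying in one of the lattices $\rho^\ell\mathbb Z^n$. Let $Y$ be the union of the sets $X+\rho^\ell\mathbb Z^n$. It has finitely many points in every bounded set.

Using disjoint bumps, choose a smooth compactly supported $g$ that vanishes on $Y\setminus\Omega$ and equals $\eta(\varphi-C')$ on $Y\cap\Omega$. Take $C'$ so that these values are negative, and $\eta>0$ so small that $\|\nabla^2g\|\le L/3$ and (2) applies. Run any standard algorithm on $B+g$. During its first $K$ evaluations, and as long as the level is at most $1$, the iterates lie in $X\cap\Omega$ and the trial points lie in $Y$. A trial point improves the incumbent exactly when it lies in $\Omega$ and decreases $\varphi$. Hence level $2$ is not reached, and $K$ is arbitrary.

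For the gradient cost, carry out the construction in $\mathbb R^{n-1}$ and use (6), with $g$ in place of $g_P$ and a small $\theta\le\rho/3$ independent of $K$. □

## 4. Tightness of the lattice bound

### 4.1. Example C: Large gradients on a positive fraction of the lattice

Neighboring points of the lattice $p^{-J}\mathbb Z^n$ are much closer together than the mesh size $\rho^J$ when $q\ge2$. Nevertheless, the iterates can visit a number of them of order $p^{nJ}$ while the gradient remains of order $\rho^J$. We place nearly identical ramps at well-separated sites, and let the iterates tour the sites while drifting down the ramps.

Let $n\ge2$, $D=[I,-I]$, $\lambda=\rho^J$, $\delta=p^{-J}$ and $Q=\lceil q^J/4\rceil$. The *offsets* are the vectors $u\in\delta\{0,\dots,Q-1\}^n$, and they satisfy $|u|\le\lambda/4$. Number them by $\nu(u)=\sum_iQ^{i-1}u_i/\delta$. Passing from one offset to the next adds one of $n$ fixed vectors $v_1,\dots,v_n\in\delta\mathbb Z^n$. With $\gamma=(Q^{1-n},\dots,Q^{-1},1)^T$, we have $\gamma^Tu=\delta Q^{1-n}\nu(u)$.

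There are three kinds of *sites*.

- The origin.
- The *main sites*, which are the points of $(\lceil\tau\rceil+1)\lambda\mathbb Z^n$ in $[-2,-1]^n$.
- For each $i\le n$, a *chain* $b^i_J,\dots,b^i_0$ such that
$$b^i_J\in\lambda\mathbb Z^n,\qquad b^i_\ell=b^i_{\ell+1}+\rho^\ell t^i_\ell\ \text{ with }t^i_\ell\in\{1,\dots,q\}^n,\qquad b^i_0\in v_i+\lambda\mathbb Z^n.$$

The last condition reads $\sum_{\ell<J}q^\ell p^{J-\ell}t^i_\ell\equiv p^Jv_i\pmod{q^J}$. It can be solved for $t^i_0,t^i_1,\dots$ in turn, because $p$ is invertible modulo $q$. With $C=2+q/(1-\rho)$, we choose $b^i_J$ so that chain $i$ lies in $[iC,(i+1)C-1]^n$.

Distinct sites are at least $\lambda$ apart in the maximum norm. The origin and each $b^i_0$ differ from every other site by at least $1$ in every coordinate. The same separation holds between a main site and a site of another kind.

Number the sites by $\iota(s)=0,1,\dots$, taking first the origin, then the main sites, and then each chain in the order written. Choose $\eta>0$ with $\eta\max\iota<\lambda\delta Q^{1-n}\le\lambda^2$. With $\chi$ as in Section 3.1, define
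$$f(x)=-c\sum_s\chi\Big(\frac{x-s}{\lambda}\Big)\big[\lambda^2+\lambda\gamma^T(x-s)+\eta\,\iota(s)\big].$$
The terms have disjoint supports. On the support of a term, the bracket is $O(\lambda^2)$ and its gradient is $O(\lambda)$. So $\|\nabla^2f\|\le L$ for a constant $c>0$ independent of $J$. Since $f(0)=-c\lambda^2<0$ and the sites lie in a fixed ball, $f\in\mathcal F$.

The algorithm reads $J$ from the value $f(0)$ and follows the schedule below. It first fails at the origin until level $J$ is reached. It then takes the offsets $u$ in increasing order of $\nu$.

1. For each main site $s$ in order, the SEARCH proposes $s+u$ at level $J$. One unsuccessful iteration at level $J-1$ follows.
2. If there is a next offset $u+v_i$, the SEARCH proposes $b^i_J+u,\dots,b^i_0+u$ at levels $J,\dots,0$. Unsuccessful iterations at levels $-1,\dots,J-1$ follow.

The SEARCH is empty in all other iterations, and whenever the run departs from this schedule.

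**Proof of Theorem 2.2(c):** Each proposed point lies on the current mesh. At the start of a new offset, this follows from $b_0^i\in v_i+\lambda\mathbb Z^n$. The values
$$f(s+u)=-c\big[\lambda^2+\lambda\delta Q^{1-n}\nu(u)+\eta\,\iota(s)\big]$$
are negative and strictly decrease along the schedule. So every proposal is successful.

Consider a scheduled poll at $s+u$, at level $\ell$. We claim that each $s\pm\rho^\ell e_j$, where $e_j$ is a coordinate vector, is at least $\lambda$ away from every site in the maximum norm. This is clear for the site $s$ itself. If $s$ is a main site, then $\rho^\ell=\tau\lambda$, and the spacing $(\lceil\tau\rceil+1)\lambda$ gives the claim for the other main sites. In all remaining cases, $s$ differs from the other site by at least $1$ in every coordinate, and the step leaves a coordinate unchanged because $n\ge2$.

The poll points are therefore at least $3\lambda/4$ away from every site. There $f=0$, so the poll fails as scheduled.

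The run has at least a constant times $\lambda^{-n}Q^n\ge p^{nJ}/4^n$ distinct iterates. At each of them $\|\nabla f\|=c\lambda\|\gamma\|\ge c\lambda$, and $\Delta_k\ge\lambda$ throughout. Take the largest $J$ with $\min(c,1)\lambda\ge\varepsilon$. Both costs are then $\Omega(\varepsilon^{-nh})$, and Proposition 2.1 gives the matching upper bounds. □

## 5. The cost of a single failed poll

### 5.1. Example D: A lower bound for arbitrary poll directions

Let $0<\kappa\le1$. A finite set $S\subset\mathbb R^n$ is a **$(\kappa,\varepsilon)$-poll set** if $\|s\|\le\varepsilon$ for all $s\in S$ and $\max_{s\in S}s^Tu\ge\kappa\varepsilon$ for every unit vector $u$. A **failed $(\kappa,\varepsilon)$-poll** consists of such a set and a point $x$ with $f(x)\le f(0)$, such that $x$ and $x+S$ have been evaluated and $f(x+s)\ge f(x)$ for all $s\in S$.

We use two known results. Consider the problem of finding a local minimizer of an unknown function $v$ on the grid graph $\{0,\dots,N-1\}^n$ by querying its values, with $n$ fixed.

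- A deterministic algorithm needs $\Omega(N^{n-1})$ queries (Llewellyn and Tovey, 1993; Althöfer and Koschnick, 1993).
- For $n\ge4$, a randomized algorithm with success probability $2/3$ needs $\Omega(N^{n/2})$ queries (Zhang, 2009).

For each $N$, these proofs involve finitely many functions. We may thus assume that $v$ takes values in $\{0,\dots,H\}$, for a known $H\ge2$.

Put $r=1/\kappa$ and $\sigma=\kappa/8$. For a vertex $w$, let $\phi_w(x)=\|x-\sigma w\|^2-r^2$. Define
$$F(x)=\min\Big\{2,\ \min_w\big[v(w)/H+\phi_w(x)_+\big]\Big\},\qquad V(x)=\{w:\|x-\sigma w\|\le2r\}.$$
Only vertices with $\|x-\sigma w\|<\sqrt3\,r$ affect $F(x)$. In particular, $F$ is Lipschitz with constant $4r$. Moreover, $F(0)\le1$ and $|V(x)|\le(33/\kappa^2)^n$.

**Lemma 5.1.** *Suppose that $F(x)<2$, and that $V(x)$ does not contain a local minimizer of $v$ together with all its neighbors. Then every $(\kappa,1)$-poll set contains an $s$ with $F(x+s)\le F(x)-1/H$.*

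**Proof:** For any vertex $w$ with $\phi_w(x)\ge0$, some $s$ in the poll set satisfies $s^T(\sigma w-x)\ge\kappa r=1$. For this $s$,
$$\phi_w(x+s)\le\phi_w(x)-1. \tag{7}$$
Let $w$ attain the minimum in $F(x)$. If $\phi_w(x)\ge1/2$, then (7) gives $F(x+s)\le F(x)-1/2$, and we are done.

Suppose that $\phi_w(x)<1/2$. Then $\|x-\sigma w\|\le5r/4$, so $w$ and its neighbors belong to $V(x)$. Hence $w$ has a neighbor $w'$ with $v(w')\le v(w)-1$. The choice of $w$ forces $\phi_{w'}(x)>0$. On the other hand,
$$\phi_{w'}(x)\le\tfrac12+2\sigma\cdot\tfrac54r+\sigma^2<1.$$
By (7), there is an $s$ with $\phi_{w'}(x+s)\le0$. Then $F(x+s)\le v(w')/H\le F(x)-1/H$. □

**Theorem 5.2.** *Fix $n\ge2$ and $\kappa$. Consider any algorithm, with no restriction on its trial points, that finds a failed $(\kappa,\varepsilon)$-poll on every $f\in\mathcal F$ with probability at least $2/3$. It needs $\Omega(\varepsilon^{-(n-1)})$ evaluations if it is deterministic, and $\Omega(\varepsilon^{-n/2})$ if it is randomized and $n\ge4$.*

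*Suppose in addition that, for a known $\delta=O(\varepsilon)$, all points evaluated up to the first such poll have their first coordinate in $\delta\mathbb Z$. Then the same bounds hold for finding an evaluated point $x$ with $f(x)\le f(0)$ and $\|\nabla f(x)\|<L\delta/20$.*

**Proof:** Take $\varepsilon\le\kappa R/8$ and $N=\lfloor R/(\sqrt n\,\varepsilon)\rfloor$. Let $\tilde F$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $1/(12rH)$. Then $|\tilde F-F|\le1/(3H)$, and near $x$ the function $\tilde F$ depends only on the values of $v$ on $V(x)$. Put $g(x)=\eta\tilde F(x/\varepsilon)$ and $f=B+g$. We can choose $\eta>0$, independently of $v$, so that $\|\nabla^2g\|\le L/3$ and both $g$ and $\nabla g$ are as small as we please. Then $f\in\mathcal F$, and an evaluation of $f$ can be simulated with at most $(33/\kappa^2)^n$ queries to $v$.

If $f(x)\le f(0)$, then $F(x/\varepsilon)\le1+2/(3H)<2$. Hence
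$$\|x\|\le\varepsilon(\sigma\sqrt nN+2r)\le R/2-\varepsilon,$$
and $B$ vanishes at $x$ and at its poll points. A decrease of $1/H$ in $F$ is a strict decrease in $\tilde F$. So, by Lemma 5.1, a poll at $x$ can fail only if the queries made for $x$ have revealed a local minimizer of $v$ and its neighbors. The two bounds for local search now give the first statement.

For the second, add to $f$ the function
$$W(x)=\frac{L\delta^2}{12\pi^2}\sin\frac{2\pi x_1}{\delta}.$$
The sum belongs to $\mathcal F$ for small $\varepsilon$, by (2). Up to the first failed poll, $W$ vanishes at all evaluated points, so the reduction still applies. At those with $f(x)\le f(0)$, the gradient has norm at least $L\delta/(6\pi)-\|\nabla g(x)\|$, which exceeds $L\delta/20$ for small $\eta$. Thus the required point cannot be found before a failed poll. □

**Corollary 5.3.** *Let $n\ge2$. Put $\mu=n-1$ for deterministic algorithms, and $\mu=n/2$ for randomized algorithms with $n\ge4$.*

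*(i) Every GPS algorithm, standard or not, has mesh cost $\Omega(\varepsilon^{-\mu})$. If $\tau$ is rational, its gradient cost is $\Omega(\varepsilon^{-\mu/h})$.*

*(ii) Consider a MADS algorithm whose poll size $\Delta_k$ starts at $1$, is always a power of $2$, and decreases only by halving after a failed poll. Assume that its trial points lie in $x_k+\min(1,\Delta_k^2)\mathbb Z^n$, and that its poll steps form $(\kappa,C\Delta_k)$-poll sets for fixed $\kappa$ and $C$. Then it needs $\Omega(\varepsilon^{-\mu})$ evaluations to reach $\Delta_k<\varepsilon$, and its gradient cost is $\Omega(\varepsilon^{-\mu/2})$.*

**Proof:** The iteration that first takes $\Delta_k$ below $\varepsilon$ contains a failed $(\kappa',C'\varepsilon)$-poll, for constants $\kappa'$ and $C'$. Until then, all trial points lie in a lattice $\delta\mathbb Z^n$. In case (i) with $\tau$ rational, $\delta$ is of order $\varepsilon^h$ by the proof of Proposition 2.1. In case (ii), it is of order $\varepsilon^2$. Apply Theorem 5.2. □

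Part (ii) covers, for instance, the randomized LTMADS directions of Audet and Dennis (2006), combined with any SEARCH.

### 5.2. An optimal SEARCH for integer $\tau$

When $\tau$ is an integer, the poll points of the next coarser level lie on the current mesh, so the SEARCH can examine them in advance. We adapt the divide-and-conquer method of Llewellyn et al. (1989) and the sampling method of Aldous (1983).

**Proof of Theorem 2.2(d):** Since $h=1$, the lower bounds are Corollary 5.3(i).

For the upper bounds, proceed as follows on first reaching a level, with mesh size $\Delta$. The SEARCH finds a mesh point $y$ that is not improved by any step in $\Delta D\cup\tau\Delta D$, and that either equals $x_k$ or improves it. In the first case the iteration fails. In the second it succeeds, and two failures with empty SEARCH steps follow. In both cases the next level is reached.

To find $y$ deterministically, let $s=\tau\Delta\max_{d\in D}|d|$. Start with the box $[-R,R]^n$ and $y=x_k$. Bisect a longest side of the box, and evaluate the mesh points of the box within distance $s$ of the cutting hyperplane. Replace $y$ by the best of them if it is strictly better, and keep a closed half that contains $y$. Repeat until all sides are at most $s$, then evaluate the remaining box and update $y$ once more.

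At every stage, each mesh point outside the box and within distance $s$ of it, in the maximum norm, has value at least $f(y)$. This holds initially because $f\in\mathcal F$, and each bisection preserves it. So the final $y$ has the required property. The sides halve every $n$ bisections, so $O((1+R/\Delta)^{n-1})$ evaluations are used. Summing over the levels gives mesh cost $O(\varepsilon^{-(n-1)})$.

For a randomized SEARCH, let $M$ be the number of mesh points in $[-R,R]^n$, and sample $\lceil\sqrt M\rceil$ of them independently and uniformly. Start from the best among these and $x_k$, preferring $x_k$ in a tie, and take improving steps in $\Delta D\cup\tau\Delta D$ until none is left. The expected number of mesh points better than the starting point is at most $\sqrt M$, and each step costs $O(1)$ evaluations. Summing over the levels and applying Markov's inequality gives mesh cost $O(\varepsilon^{-n/2})$.

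The gradient costs follow from the last statement of Proposition 2.1. □

The same SEARCH shows that both conditions in the definition of a standard algorithm matter in Theorem 2.2(a). If the mesh is never coarsened, the steps $\tau\Delta D$ need not be examined, and the mesh cost is $O(\varepsilon^{-(n-1)})$ for every real $\tau$. The same cost is obtained with the standard update if $D=[I,-I,qI,-qI]$ and only $D_k=[qI,-qI]$ is polled, because $\tau D_k$ is then an integer matrix.

## 6. Discussion

Torczon (1997) uses the rationality of $\tau$ to obtain a lattice, and Audet (2004) shows that this requirement cannot be dropped. The examples above show that the size of the lattice cannot be ignored either. For a standard algorithm with non-integer rational $\tau$, no deterministic SEARCH improves on the count of lattice points by more than a logarithmic factor in the mesh cost. The resulting exponent $nh$ is unbounded on every interval of values of $\tau$. From the worst-case point of view, one should choose an integer $\tau$ or refrain from coarsening the mesh after every success.

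These choices do not give the bound available with sufficient decrease. By Corollary 5.3, the exponent grows at least linearly with the dimension for every GPS algorithm with a given rational $\tau$, and for the MADS algorithms described there. This holds even if the SEARCH is randomized and is given exact derivatives. The obstacle is the rule that a poll must fail before the mesh is refined.

The results have limits. The hard functions depend on $\varepsilon$, and in the deterministic part of Example A also on the algorithm. They are non-convex and produce very small decreases, so they say little about typical runs in finite precision. The function of Example B depends on the number of evaluations. It therefore does not answer the question of Audet (2004) about a single continuous function on which (1) fails.

Two exponents are left undetermined for standard algorithms with non-integer rational $\tau$. With coordinate directions, the gradient exponent of the best deterministic SEARCH lies between $(n-1)h$ and $nh$. The mesh exponent of the best randomized SEARCH lies between $nh/2$ and $nh$.
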